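\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[colorlinks]{hyperref}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Remark}{Remark}

\begin{document}
\begin{frontmatter}

\title{Minimax Rates for Testing One Weighted Random Graph Against a Reference Sample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider two populations of random graphs on $n$ nodes with independent bounded edge weights. Two graphs from each population suffice to detect a squared Frobenius distance of order $n$ between the mean matrices. We ask what can be detected with one graph from the first population and $m$ reference graphs from the second, when the weights follow a known family parametrized by its mean on a compact interval. For three-valued weights with positive analytic probabilities, some fixed $m$ beats the trivial order $n^2$ if and only if the second moment, as a function of the mean, is strictly convex or concave and solves a rational first order differential equation. We then find the minimax rate for all large fixed $m$, provided the equation is nonsingular at the ends of the interval. For weights discretized at two or more thresholds, one reference graph attains order $n$ in the logistic case and two do in the exponential case, while no fixed number beats order $n^2$ in the Gaussian case. Finally, over families with a strongly convex second moment having $\beta\geq2$ bounded derivatives, the worst-case rate is $n+n^2\{m\min(m,\log n)\}^{-(\beta-1)}$ for all $m\geq1$.
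\end{abstract}

\end{frontmatter}

\section{Introduction}\label{intro}

Many studies record a weighted network for each subject and then compare groups of subjects. The groups are seldom equally large, and sometimes one of them has a single member. A clinician may compare the brain network of one patient with a database of controls, and an engineer may compare today's traffic network with those of earlier days. This is a graph two-sample problem with sample sizes $1$ and $m$. It is natural to expect that a large reference sample compensates for the lack of replication on the other side.

The minimax theory of graph two-sample testing mostly concerns binary graphs and equal sample sizes. For dense graphs on $n$ nodes, \cite{GGCL20} showed that the smallest detectable squared Frobenius distance has the trivial order $n^2$ with one graph per population, and order $n/m$ with $m\geq2$ graphs per population. A normal calibration was given in \cite{GL18}, other entrywise norms were treated in \cite{CSDB23,D26}, and a known reference population was considered in \cite{DB20}. Single graphs can be compared under a low rank model \cite{TASLPP17}. For weighted graphs, a spectral test was developed in \cite{CJLZK20}, and projection tests for exponential family weights in \cite{MLZ24}. Yuan and Wen \cite{YW21} allowed any family of bounded weights that is parametrized by its mean. Their statistic needs two samples of the same size, which must be at least two.

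Surplus graphs can be discarded, so order $n$ is attainable whenever both samples contain two graphs. We study how far this requirement can be relaxed, that is, the remaining design with sample sizes $1$ and $m$. The weight family is known and common to all edges. For finitely many weight values with positive analytic probabilities, we characterize the families for which a fixed $m$ attains order $n$ (Theorem \ref{thm1}). For three values we also find the exponent of the rate for all large fixed $m$, under a condition on the endpoints of the range of means (Theorem \ref{thm2}). The answer depends on whether the family solves a polynomial differential equation. The obstruction differs from the binary one in \cite{GGCL20}, because it occurs for families that are easy to test against a known reference population. It affects Gaussian weights discretized at any finite set of thresholds (Theorem \ref{thm5}), which gives a strong form of the information loss from thresholding discussed in \cite{YW21}. For growing $m$ we find the worst-case rate over families with a smooth, strongly convex second moment (Theorem \ref{thm3}). With two bounded derivatives, order $n/\log n$ reference graphs are necessary and sufficient in the worst case to match two graphs per population. To our knowledge, these rates and the differential equation criterion are new.

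Several of our tools come from other problems. The duality step follows \cite{DL91,PW19}. Moment conditions that are free of incidental parameters are the subject of functional differencing \cite{B12}, and the special role of the logistic law in binary panel data was established in \cite{C10}. The pairing of approximation with moment matching goes back to \cite{LNS99}. The resolution $\{m\min(m,\log n)\}^{-1/2}$ appears in the estimation of binomial mixtures \cite{VKVK19}.

Section \ref{main} formulates the problem and gives the general results. Section \ref{examples} applies them to signed graphs and thresholded weights. All theorems are proved in Section \ref{proof}.

\section{Weighted Graph Two-Sample Test with a Single Graph}\label{main}

Let $I$ be a compact interval of length $|I|>0$. Let $Q=(Q(t))_{t\in I}$ be a known family of distributions on a bounded interval, where $Q(t)$ has mean $t$. Put $V=\{1,\dots,n\}$ and $N=\binom n2$. For $\mu\in I^N$, the weighted random graph $(V,Q,\mu)$ has independent weights $A_{ij}\sim Q(\mu_{ij})$, $i<j$. This is the model of \cite{YW21} with a common family on all edges. We observe independent graphs
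\[G\sim(V,Q,\mu_1),\qquad H_1,\dots,H_m\sim(V,Q,\mu_2),\]
with $\mu_1$ and $\mu_2$ unknown, and we test
\begin{equation}\label{hypo}
\mathsf H_0:\mu_1=\mu_2,\hskip 1cm \mathsf H_1:\Delta:=\sum_{1\leq i<j\leq n}(\mu_{1,ij}-\mu_{2,ij})^2\geq\rho .
\end{equation}
The risk of a test is its largest type one error plus its largest type two error, the latter being zero if $\mathsf H_1$ is empty. Fix $\alpha\in(0,1)$, and let $\rho_n(Q,m)$ be the infimum of the $\rho$ for which some test has risk at most $\alpha$. Always $\rho_n(Q,m)\leq N|I|^2$. Order $n^2$ therefore means that some alternatives with a constant average squared difference per edge cannot be detected.

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ denote bounds up to positive constants for large $n$. Constants may depend on $\alpha$. They may also depend on $Q$ and $m$ when these are held fixed.

Two benchmarks are useful. On a given edge, write $s$ and $t$ for the two means, and $X\sim Q(s)$ and $Y_1,\dots,Y_m\sim Q(t)$ for the weights. If a second copy $X'$ were available, the summand $(X-Y_1)(X'-Y_2)$ used in \cite{YW21} would have mean $(s-t)^2$. Chebyshev's inequality would then give separation $O(n)$ for every $Q$. Next, let
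\[f(t)=\int x^2\,dQ(t)(x),\qquad D(s,t)=f(s)-f(t)-f'(t)(s-t).\]
If $t$ were known and $f''$ were bounded away from zero, then $X^2-f(t)-f'(t)(X-t)$, whose mean is $D(s,t)$, would also give separation $O(n)$.

We first hold $m$ fixed and work under the following condition.

\medskip\noindent
{\bf (A)} The weights take values in a finite set $\mathcal X$. Their probabilities $q(t)=(q_x(t))_{x\in\mathcal X}$ are positive and real analytic on a neighborhood of $I$.
\medskip

The means of the kernels $h(X,Y_1,\dots,Y_m)$ form the finite-dimensional space
\[\mathcal K_m=\Big\{K(s,t)=\sum_{x\in\mathcal X}q_x(s)P_x(q(t)):\ P_x\text{ a polynomial of degree}\leq m\Big\}.\]
Define
\[\mathcal Z_m=\{Z\in\mathcal K_m:\ Z(t,t)=\partial_sZ(t,t)=0\text{ for all }t\in I\},\qquad \mathcal Z=\bigcup_{m\geq1}\mathcal Z_m.\]
The second constraint reads $\sum_xP_x(q)q_x'=0$, which is a polynomial differential equation for the curve $q$. Call $t\in I$ \emph{exposed} if some $Z\in\mathcal Z$ satisfies $Z(s,t)\geq(s-t)^2$ for all $s\in I$.

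\begin{Theorem}\label{thm1}
Suppose (A) holds.

(a) For fixed $m$, $\rho_n(Q,m)\asymp n$ if and only if some $Z\in\mathcal Z_m$ satisfies $Z(s,t)\geq(s-t)^2$ on $I^2$. Such an $m$ exists if and only if every point of $I$ is exposed.

(b) If some interior point of $I$ is not exposed, then $\rho_n(Q,m)\gtrsim n^{3/2}$ for every fixed $m$.

(c) If $\mathcal Z_m=\{0\}$, then $\rho_n(Q,m)\asymp n^2$.
\end{Theorem}

For binary graphs each $K$ is affine in $s$, so (c) applies for all $m$. The next case is $|\mathcal X|=3$, which includes signed graphs. There the second moment $f$ determines the family. Let
\[\mathcal A=\{t\mapsto P(t,f(t)):P\text{ a polynomial}\},\qquad \mathcal J=\{w\in\mathcal A:wf'\in\mathcal A\}.\]
Thus $\mathcal J\neq\{0\}$ means that $f'=R(t,f)$ for a rational function $R$. Call $z\in I$ \emph{singular} if $w(z)=0$ for all $w\in\mathcal J$. When $f$ is not affine, let $r(z)=\min\{j\geq2:f^{(j)}(z)\neq0\}$ and
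\[\kappa=\max_{z\in I}\kappa(z),\qquad
\kappa(z)=\begin{cases}2r(z),&z\text{ singular},\\ r(z),&\text{otherwise}.\end{cases}\]
This number is finite, because $f''$ has finitely many zeros in $I$.

\begin{Theorem}\label{thm2}
Suppose (A) holds and $|\mathcal X|=3$.

(a) If $\mathcal J=\{0\}$, or if $f$ is neither strictly convex nor strictly concave, then $\rho_n(Q,m)\asymp n^2$ for every fixed $m$.

(b) In all other cases there is $m_0$ such that $\rho_n(Q,m)\lesssim n^{2-2/\kappa}$ for $m\geq m_0$. If, in addition, neither endpoint of $I$ is singular, then
\[\rho_n(Q,m)\asymp n^{2-2/\kappa}\quad\text{for every fixed }m\geq m_0.\]
\end{Theorem}

\begin{Remark}
The role of the differential equation can be seen from the second benchmark. The reference graphs give unbiased estimates of $t$ and $f(t)$, but in general not of the slope $f'(t)$. An error in the slope leaves a term linear in $s-t$, and an alternative can use this term to cancel the quadratic signal. The elements of $\mathcal J$ are the multipliers $w$ for which $w(t)D(s,t)$ has an unbiased estimate. At a singular point all of them vanish.
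\end{Remark}

We now let $m$ grow with $n$ and drop condition (A). Take $I=[1/4,3/4]$, and consider families on $[0,1]$ with $f''\geq1/2$ on $I$. For an integer $\beta\geq2$, let $\mathcal Q_\beta$ consist of those with $f\in C^\beta(I)$ and $|f^{(j)}|\leq2$ for $j\leq\beta$. Let $\mathcal Q_{\rm an}$ consist of those for which $f$ extends holomorphically, with $|f|\leq2$, to the complex $1/4$-neighborhood of $I$.

\begin{Theorem}\label{thm3}
Uniformly in $m\geq1$, with constants depending only on $\alpha$ and $\beta$,
\[\sup_{Q\in\mathcal Q_\beta}\rho_n(Q,m)\asymp n+\frac{n^2}{\{m\min(m,\log n)\}^{\beta-1}}.\]
There are also constants $c,C>0$ such that, uniformly in $m\geq1$,
\[n+n^2e^{-Cm}\lesssim\sup_{Q\in\mathcal Q_{\rm an}}\rho_n(Q,m)\lesssim n+n^2e^{-cm}.\]
\end{Theorem}

Hence the number of reference graphs needed to reach separation $O(n)$ throughout the class has order $n^{1/(\beta-1)}/\log n$ for $\mathcal Q_\beta$, and order $\log n$ for $\mathcal Q_{\rm an}$. Two graphs from each population reach the same separation.

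\begin{Remark}
The tests in Theorem \ref{thm3} use $Q$ only through $f$. The lower bounds use three-valued families, which depend on $(m,n)$ and are known to the test. Since knowledge of $Q$ can only help, all our lower bounds also apply to procedures that do not use it.
\end{Remark}

\section{Examples and Thresholded Weights}\label{examples}

\subsection{Signed Graphs}

Let $\mathcal X=\{-1,0,1\}$, so that $q_{\pm1}(t)=(f(t)\pm t)/2$ and $f(t)$ is the probability that the edge is present. Table \ref{tab} lists four strictly convex choices of $f$. The first three have $f''>0$ and admit separation $O(n)$ when $\mu_2$ is known. With finitely many reference graphs they have three different rates.

\begin{table}[h]
\caption{Minimax rates for signed graphs with $I=[-0.1,0.1]$ and large fixed $m$.}\label{tab}
\centering
\begin{tabular}{|l|l|c|c|}
\hline
$f(t)$ & Equation & $\kappa$ & Order of $\rho_n(Q,m)$\\
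\hline
$e^t/2$ & $f'=f$ & $2$ & $n$\\
$1/2+te^t$ & $tf'=(1+t)(f-1/2)$ & $4$ & $n^{3/2}$\\
$\exp(e^t)/4$ & none & -- & $n^2$\\
$1/2+t^{2j}$, $j=1,2,\dots$ & $f'=2jt^{2j-1}$ & $2j$ & $n^{2-1/j}$\\
\hline
\end{tabular}
\end{table}

The table follows from Theorem \ref{thm2}. In the first and last rows, $1\in\mathcal J$. In the second row, $t$ and $y=te^t$ are algebraically independent. An identity $wf'=b$ with $w,b\in\mathcal A$ gives $w(1+t)y=tb$, so $t$ divides $w$. As $t\in\mathcal J$, the only singular point is $0$. In the third row, an identity $f'=R(t,f)$ would extend to all large $t$ and give $f'\sim ct^if^j$ for some integers $i,j$. This contradicts $f'=e^tf$.

The number of reference graphs required can be any positive integer, and the rate can jump directly from $n^2$ to $n$.

\begin{Theorem}\label{thm4}
Fix an integer $d\geq1$. Let $(q_{-1},q_1)$ range over a compact arc of the curve $u^{d+1}+v^{d+1}=3^{-(d+1)}$, $u,v>0$. Then, for fixed $m$, $\rho_n(Q,m)\asymp n^2$ if $m<d$, and $\rho_n(Q,m)\asymp n$ if $m\geq d$.
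\end{Theorem}

\subsection{Thresholded Weights}

Suppose each edge carries a latent weight $W$ whose parameter $\theta$ lies in a compact interval. Fix thresholds $\tau_1<\dots<\tau_p$, and record only the number of thresholds that $W$ exceeds. In the three cases below, the mean of the recorded weight is an analytic function of $\theta$ with nonzero derivative, so the recorded family $Q$ satisfies (A). A single threshold produces a binary graph and the rate $n^2$.

\begin{Theorem}\label{thm5}
Let $p\geq2$.

(a) If $W-\theta$ is standard logistic, then $\rho_n(Q,m)\asymp n$ for every $m\geq1$.

(b) If $W$ is exponential with rate $\theta>0$ and $\tau_1>0$, then $\rho_n(Q,m)\asymp n$ for every $m\geq2$. If $p=2$ and $\tau_2\neq2\tau_1$, then $\rho_n(Q,1)\asymp n^2$.

(c) If $W-\theta$ is standard normal, then $\rho_n(Q,m)\asymp n^2$ for every fixed $m$. There is $C=C(Q)$ such that $\rho_n(Q,m)\asymp n$ for $m\geq C\log n$.
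\end{Theorem}

Before thresholding, two Gaussian weights $W_1,W_2$ give the unbiased estimate $(W_1-W_2)^2-2$ of $(\theta_1-\theta_2)^2$, so one reference graph suffices. Any fixed discretization, however fine, makes every fixed number of reference graphs insufficient.

\begin{Remark}
We do not determine whether $\log n$ is the smallest order in Theorem \ref{thm5}(c). Nor do we find the exact intermediate rates for more than three weight values or for singular endpoints. Condition (A) excludes sparse regimes in which some probabilities tend to zero.
\end{Remark}

\section{Proof of Main Results}\label{proof}

Below, $c$ and $C$ are positive constants that may change from line to line. For $\epsilon>0$, call a function $K$ \emph{$\epsilon$-admissible} if
\[K(t,t)\leq0\quad\text{and}\quad K(s,t)\geq(s-t)^2-\epsilon\qquad\text{for all }s,t\in I.\]
Suppose a kernel $h$ has an $\epsilon$-admissible mean and $\mathbb Eh^2\leq M^2$ for all $s,t$. Its sum over the edges has variance at most $NM^2$. The mean of the sum is at most $0$ under $\mathsf H_0$ and is always at least $\Delta-N\epsilon$. Reject when the sum exceeds $M\sqrt{2N/\alpha}$. By Chebyshev's inequality,
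\begin{equation}\label{upper}
\rho_n(Q,m)\leq N\epsilon+2M\sqrt{2N/\alpha}.
\end{equation}

For lower bounds, draw the pairs $(\mu_{1,ij},\mu_{2,ij})$ independently, either from a prior $\pi_0$ on the diagonal of $I^2$ or from a prior $\pi_1$ on $I^2$. Let $\mathbb P_0,\mathbb P_1$ be the resulting laws of the data on one edge. Every test of (\ref{hypo}) has risk at least
\begin{equation}\label{lower}
1-{\rm TV}(\mathbb P_0^N,\mathbb P_1^N)-\pi_1^N(\Delta<\rho).
\end{equation}
Put $v=\int(s-t)^2d\pi_1$. The total variation term is at most $\frac12\{(1+\chi^2(\mathbb P_1\|\mathbb P_0))^N-1\}^{1/2}$, and $\pi_1^N(\Delta<Nv/2)\leq4|I|^2/(Nv)$ by Chebyshev's inequality. So there is $c_\alpha>0$ such that
\begin{equation}\label{chi}
N\chi^2(\mathbb P_1\|\mathbb P_0)\leq c_\alpha,\ \ Nv\to\infty\quad\Longrightarrow\quad\rho_n(Q,m)\geq Nv/2\ \text{ for large }n.
\end{equation}

Write $\|K\|$ for the supremum norm on $I^2$, and set
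\[\omega_n=\inf\{\epsilon+\|K\|/n:\ K\in\mathcal K_m\text{ is $\epsilon$-admissible}\}.\]
Admissibility implies $\epsilon+\|K\|\geq|I|^2$, so $\omega_n\geq|I|^2/n$.

\begin{Lemma}\label{dual}
Under (A), $\rho_n(Q,m)\gtrsim n$ uniformly in $m$. For fixed $m$, $\rho_n(Q,m)\asymp n^2\omega_n$.
\end{Lemma}

\noindent\textit{Proof:} Fix $t_0\neq t_1$. Let $\pi_0$ be the point mass at $(t_0,t_0)$, and obtain $\pi_1$ by moving mass $c/n$ to $(t_1,t_0)$. Then $\chi^2(\mathbb P_1\|\mathbb P_0)=(c/n)^2\chi^2(Q(t_1)\|Q(t_0))$, and (\ref{chi}) gives the first claim.

Now fix $m$. By finite dimensionality, every $K\in\mathcal K_m$ is the mean of a kernel with $\|h\|_\infty\leq C\|K\|$. Thus (\ref{upper}) gives $\rho_n\lesssim n^2\omega_n$.

For the converse, the pairs $(\xi,v)=(\mathbb P_1-\mathbb P_0,v)$ obtained from all priors form a compact convex set $\mathcal C$ in a Euclidean space. By the minimax theorem for continuous convex-concave functions with one compact domain \cite{S58}, for $\tau>0$,
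\begin{equation}\label{mm}
\inf_h\max_{(\xi,v)\in\mathcal C}\{v-\langle h,\xi\rangle+\tau\|h\|_\infty\}=\max\{v:(\xi,v)\in\mathcal C,\ \|\xi\|_1\leq\tau\}.
\end{equation}
If $h$ has mean $K$, then
\[\max_{\mathcal C}\{v-\langle h,\xi\rangle\}=\max_{s,t}\{(s-t)^2-K(s,t)\}+\max_tK(t,t).\]
The function $K-\max_tK(t,t)$ is $\epsilon$-admissible for every $\epsilon$ larger than this number, and its norm is at most $2\|h\|_\infty$. With $\tau=c/n$ and $c\leq1$, the left side of (\ref{mm}) is therefore at least $c\omega_n/2$. So there are priors with $v\geq c\omega_n/2$ and $\|\mathbb P_1-\mathbb P_0\|_1\leq c/n$. All atoms of $\mathbb P_0$ are bounded below by (A), and hence $\chi^2(\mathbb P_1\|\mathbb P_0)\leq Cc^2/n^2$. Take $c$ small and apply (\ref{chi}). \qed

\medskip
When bounding $\omega_n$ from below, we may assume that $\epsilon$ is smaller than any given constant. In particular, we assume $\epsilon\leq|I|^2/2$, which gives $\|K\|\geq|I|^2/2\geq\epsilon$. We also use that, on $\mathcal K_m$, derivatives of any fixed order are bounded by $C\|K\|$.

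\begin{Lemma}\label{stable}
Suppose (A) holds and $m$ is fixed. Let $K\in\mathcal K_m$ be $\epsilon$-admissible with $\epsilon\leq|I|^2/2$, and put $M=\|K\|$. Then $\|K-Z\|\leq C\sqrt{M\epsilon}$ for some $Z\in\mathcal Z_m$.
\end{Lemma}

\noindent\textit{Proof:} We have $|K(t,t)|\leq\epsilon\leq\sqrt{M\epsilon}$. Let $t$ lie in the middle half $I_0$ of $I$, and put $\delta=(|I|/4)\sqrt{\epsilon/M}$. By Taylor's formula,
\[-\epsilon\leq K(t\pm\delta,t)\leq\pm\delta\,\partial_sK(t,t)+CM\delta^2 .\]
Hence $|\partial_sK(t,t)|\leq C\sqrt{M\epsilon}$ on $I_0$. By analyticity, the null space of the linear map $K\mapsto(K(t,t),\partial_sK(t,t))_{t\in I_0}$ is $\mathcal Z_m$. The supremum of the image is thus a norm on $\mathcal K_m/\mathcal Z_m$, and it is equivalent to the quotient norm. \qed

\medskip
\noindent\textit{Proof of Theorem \ref{thm1}:}
(a) If $Z\in\mathcal Z_m$ and $Z\geq(s-t)^2$, then $\omega_n\leq\|Z\|/n$ and Lemma \ref{dual} gives $\rho_n\asymp n$. Conversely, if $\omega_n\lesssim1/n$, there is a bounded sequence of $\epsilon_n$-admissible functions with $\epsilon_n\to0$. A limit point $Z$ satisfies $Z\geq(s-t)^2$ and $Z(t,t)=0$. Then $Z(\cdot,t)$ is minimized at $t$, so $\partial_sZ(t,t)=0$ in the interior of $I$, and $Z\in\mathcal Z_m$.

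Such a $Z$ exposes every point. Suppose conversely that every point is exposed. For $Z\in\mathcal Z$, the ratio $U_Z=Z/(s-t)^2$ extends continuously to $I^2$. By compactness there are $Z_1,\dots,Z_l\in\mathcal Z$ and a continuous partition of unity $(\chi_i)$ on $I$ with $\sum_i\chi_i(t)U_{Z_i}(s,t)\geq1/2$. Approximating each $\chi_i$ uniformly by a polynomial $p_i$ gives $4\sum_ip_i(t)Z_i(s,t)\geq(s-t)^2$. The left side belongs to $\mathcal Z$, since $t=\sum_xxq_x(t)$.

(b) Let $t$ be an interior point that is not exposed. The finite-dimensional space $\mathcal U=\{U_Z(\cdot,t):Z\in\mathcal Z_m\}$ contains no function that is positive throughout $I$. For a basis $(u_j)$ of $\mathcal U$, separation shows that the origin lies in the convex hull of $\{(u_j(s))_j:s\in I\}$. Hence there is a finite set $S\subset I$ such that no member of $\mathcal U$ is positive throughout $S$.

Take $K,M,\epsilon,Z$ as in Lemma \ref{stable}. For $s\in S\setminus\{t\}$,
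\[Z(s,t)\geq(s-t)^2-C\sqrt{M\epsilon}.\]
With $\delta^2=2\epsilon$ we also have
\[\epsilon\leq\tfrac12\{K(t+\delta,t)+K(t-\delta,t)\}\leq\epsilon\,\partial_s^2K(t,t)+CM\epsilon^2 .\]
This yields $2U_Z(t,t)=\partial_s^2Z(t,t)\geq1-CM\epsilon-C\sqrt{M\epsilon}$. If $M\epsilon$ were small enough, $U_Z(\cdot,t)$ would be positive throughout $S$. Therefore $M\epsilon\geq c$, and $\epsilon+M/n\geq2\sqrt{c/n}$. Lemma \ref{dual} gives the claim.

(c) Here Lemma \ref{stable} gives $M\leq C\sqrt{M\epsilon}$. Thus $\epsilon\geq M/C^2\geq c$, and $\omega_n\geq c$. \qed

\medskip
\noindent\textit{Proof of Theorem \ref{thm2}:}
By the Vandermonde determinant, the functions $q_x$ have the same span as $1,t,f$. Hence $\bigcup_m\mathcal K_m$ consists of the functions
\[a(t)+b(t)(s-t)+w(t)\{f(s)-f(t)\},\qquad a,b,w\in\mathcal A.\]
Such a function lies in $\mathcal Z$ exactly when $a=0$ and $b=-wf'$. Thus
\begin{equation}\label{Z3}
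\mathcal Z=\{w(t)D(s,t):w\in\mathcal J\}.
\end{equation}

(a) If $\mathcal J=\{0\}$, apply Theorem \ref{thm1}(c). Suppose $f$ is neither strictly convex nor strictly concave. Its second divided difference is continuous on the connected set of triples $s_1<t<s_2$, so it vanishes at one of them. Then $q(t)=\lambda q(s_1)+(1-\lambda)q(s_2)$ with $0<\lambda<1$. For every $\epsilon$-admissible $K\in\mathcal K_m$,
\[0\geq K(t,t)=\lambda K(s_1,t)+(1-\lambda)K(s_2,t)\geq\min_i(s_i-t)^2-\epsilon .\]
Hence $\omega_n\geq c$.

(b) We begin with the upper bound. Changing signs if necessary, assume $f$ is convex. The set $\mathcal J$ is an ideal of $\mathcal A$, and each nonzero element has finitely many zeros in $I$. A finite sum of squares therefore gives $w\in\mathcal J$ that is nonnegative on $I$ and positive at every nonsingular point. Hermite interpolation at the zeros of $wf''$ gives a polynomial $p(t)$ with
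\begin{equation}\label{herm}
(f'-p)^2\leq Cwf''\quad\text{on }I.
\end{equation}

Write $D=(s-t)^2U$, where $U(s,t)=\int_0^1(1-x)f''(t+x(s-t))\,dx$. Every $z\in I$ has a neighborhood $I_z$ in $I$ such that
\begin{equation}\label{local}
U(s,t)\geq c(|t-z|+|s-t|)^{r(z)-2},\qquad t\in I_z,\ s\in I.
\end{equation}
Indeed, $f''(y)\geq c|y-z|^{r(z)-2}$ near $z$. The integral $\int_0^1(1-x)|a+xb|^{r(z)-2}dx$ is continuous and homogeneous in $(a,b)$, and positive away from the origin. This proves (\ref{local}) for $s$ near $z$. For the remaining $s$, use that $U$ is continuous and positive off the diagonal. Shrink $I_z$ so that $w$ is bounded away from zero on it when $z$ is nonsingular, and pass to a finite subcover. In particular, (\ref{local}) gives $U(s,t)\geq cf''(t)$ on $I^2$.

Let $\delta=n^{-1/\kappa}$, $A=\Lambda^2\delta^{2-\kappa}$ and $B=\Lambda\delta^{2-\kappa/2}$, where $\Lambda\geq1$ is a large constant. Define
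\[K(s,t)=Aw(t)D(s,t)+B\{f(s)-f(t)-p(t)(s-t)\}.\]
Then $K(t,t)=0$, $\|K\|\leq CA$, and $K\in\mathcal K_{m_0}$ for some $m_0$ independent of $n$. By (\ref{herm}),
\[K\geq(Aw+B)D-CB\sqrt{wD}\geq(Aw/2+B)D-CB^2/A,\]
and $B^2/A=\delta^2$. On $I_z$, the definition of $\kappa$ gives $Aw/2+B\geq c\Lambda\delta^{2-r(z)}$. For large $\Lambda$, (\ref{local}) then shows that $(Aw/2+B)U\geq1$ whenever $|s-t|\geq\delta$. So $K$ is $C\delta^2$-admissible, and
\[\omega_n\lesssim\delta^2+\delta^{2-\kappa}/n=2n^{-2/\kappa}.\]

For the lower bound, choose $z$ with $\kappa(z)=\kappa$, and write $r=r(z)$. Let $K$ be $\epsilon$-admissible with norm $M$, and now put $\delta^2=2\epsilon$. Take $t=z$ if $z$ is interior, and otherwise take $t\in I$ at distance $\delta$ from $z$. The function $K(\cdot,t)$ is a combination of $1,s,f(s)$, in which the coefficient of $f$ is at most $C\sup_s|K(s,t)|$ in absolute value. Since $|f''|\leq C\delta^{r-2}$ on $[t-\delta,t+\delta]$,
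\[\epsilon\leq\tfrac12\{K(t+\delta,t)+K(t-\delta,t)\}-K(t,t)\leq C\epsilon^{r/2}\sup_s|K(s,t)|.\]
If $z$ is nonsingular, this gives $M\geq c\epsilon^{1-r/2}$. If $z$ is singular, it is interior by assumption, and $Z(\cdot,z)=0$ for all $Z\in\mathcal Z$ by (\ref{Z3}). Lemma \ref{stable} then bounds the supremum by $C\sqrt{M\epsilon}$, which gives $M\geq c\epsilon^{1-r}$. In both cases $M\geq c\epsilon^{1-\kappa/2}$, so $\epsilon+M/n\gtrsim n^{-2/\kappa}$. Lemma \ref{dual} completes the proof. \qed

\medskip
\noindent\textit{Proof of Theorem \ref{thm3}:}
We first prove the lower bounds. On $\{0,1/2,1\}$, let
\[q^0(t)=\big((1-t)^2,\ 2t(1-t),\ t^2\big).\]
This family has mean $t$ and second moment $f_0(t)=(t+t^2)/2$. It belongs to every class in the theorem, so Lemma \ref{dual} gives the term $n$.

For the other term, take an integer $1\leq J\leq2m+2$. Put $\eta=1/(50\sqrt{mJ})$, let $0<\delta\leq\eta/2$, and set
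\[t_j=\tfrac12+j\eta,\qquad s_j=t_j-(-1)^j\delta,\qquad 0\leq j\leq J.\]
These points lie in $[3/8,5/8]$, since $J\eta\leq1/25$. Define
\[\phi(t)=\frac{\delta^2\sin\{\pi(t-1/2)/\eta\}}{2\sin(\pi\delta/\eta)},\qquad q(t)=q^0(t)+\phi(t)\,(2,-4,2).\]
On the real line, $|\phi^{(i)}|\leq\pi^i\delta\eta^{1-i}/4$. So $q(t)$ is a probability vector with mean $t$ and second moment $f_0+\phi$. We have $\phi(t_j)=0$, $\phi(s_j)=-\delta^2/2$ and $(q^0)''=(2,-4,2)$. The quadratic term therefore cancels exactly:
\[q(t_j)=q^0(t_j),\qquad q(s_j)-q(t_j)=-(-1)^j\delta\,(q^0)'(t_j).\]

Let $\pi_0$ and $\pi_1$ give mass $2^{-J}\binom Jj$ to $(t_j,t_j)$ and $(s_j,t_j)$, respectively. Under $\pi_1^N$ we have $\Delta=N\delta^2$. Moreover,
\[\mathbb P_1-\mathbb P_0=-\delta\,2^{-J}\sum_{j=0}^J(-1)^j\binom Jj\Psi(t_j),\qquad\Psi(t)=(q^0)'(t)\otimes q^0(t)^{\otimes m}.\]
The sum is a difference of order $J$ of a polynomial of degree $2m+1$. It vanishes if $J=2m+2$.

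For general $J$, put $R=\sqrt{J/m}/16\leq1/8$. A complex $z$ within distance $R$ of $[3/8,5/8]$ satisfies $|z|+|1-z|\leq1+4R^2$. Hence $\|\Psi(z)\|_1\leq5e^{8mR^2}\leq5\cdot2^J$, and Cauchy's formula gives $\|\Psi^{(J)}\|_1\leq5(2J/R)^J$ on $[3/8,5/8]$. It follows that
\[\|\mathbb P_1-\mathbb P_0\|_1\leq5(\eta J/R)^J=5(16/50)^J\leq5e^{-J}.\]

For $\mathcal Q_\beta$, take $J=\min(2m+2,\lceil3\log n\rceil)$ and $\delta=c\eta^{\beta-1}$. The family belongs to $\mathcal Q_\beta$ if $c$ is small, and ${\rm TV}(\mathbb P_0^N,\mathbb P_1^N)\leq5Nn^{-3}\to0$. By (\ref{lower}), $\rho_n\geq N\delta^2\asymp n^2(mJ)^{-(\beta-1)}$, as required. For $\mathcal Q_{\rm an}$, take $J=2m+2$ and $\delta=c\eta e^{-1/\eta}$. On the complex $1/4$-neighborhood of $I$ we have $|f_0|\leq1$ and $|\phi|\leq\delta\eta e^{\pi/(4\eta)}\leq1$, so the family belongs to $\mathcal Q_{\rm an}$ for small $c$. Here $\mathbb P_0=\mathbb P_1$ and $\delta^2\geq e^{-Cm}$.

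We turn to the upper bounds. The argument applies to any interval $I\subset[0,1]$ on which $f''\geq c_0>0$. Let $g=f'$. Suppose $\hat g=\hat g(Y_2,\dots,Y_m)$ satisfies $|\mathbb E\hat g-g(t)|\leq b$ and $\mathbb E\hat g^2\leq M^2$ for all $t$. The kernel
\[h=X^2-Y_1^2-\hat g\,(X-Y_1)\]
has mean zero when $s=t$. In general its mean is at least
\[\frac{c_0}2(s-t)^2-b|s-t|\geq\frac{c_0}4(s-t)^2-\frac{b^2}{c_0}.\]
By (\ref{upper}),
\begin{equation}\label{slope}
\rho_n(Q,m)\lesssim n^2b^2+n(1+M).
\end{equation}

Let $Q\in\mathcal Q_\beta$, and put $L=\lfloor c\sqrt{m\min(m,\log n)}\rfloor$ with $c$ small. If $L=0$, the bound $\rho_n\leq N|I|^2$ suffices, so assume $L\geq1$. Extend $g$ to a $2\pi$-periodic function with bounded $C^{\beta-1}$ norm. By Jackson's theorem \cite{DL93}, its de la Vall\'ee Poussin mean $\sum_{|j|\leq2L}a_je^{\mathrm ijt}$ is uniformly within $CL^{1-\beta}$ of $g$. Each $|a_j|$ is at most the modulus of the corresponding Fourier coefficient of $g$. Since $g'$ is bounded, Parseval's identity and the Cauchy--Schwarz inequality give
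\[\sum_j|a_j|\leq C,\qquad\sum_{|j|>\sqrt m}|a_j|\leq Cm^{-1/4}.\]

We estimate $e^{\mathrm ijt}$ by a truncated form of the Poisson estimator (see \cite{BPRF06}). With $\ell=m-1$ and $\lambda=\ell/8\geq2L$, let
\[\hat e_j=\sum_{k=0}^{\ell}e^{-\lambda}\frac{\lambda^k}{k!}\prod_{l=1}^k\Big(1+\frac{\mathrm ijY_{l+1}}{\lambda}\Big),\qquad\hat g={\rm Re}\sum_{|j|\leq2L}a_j\hat e_j .\]
The mean of $\hat e_j$ is a partial sum of $e^{-\lambda}\sum_k(\lambda+\mathrm ijt)^k/k!=e^{\mathrm ijt}$. The remainder is at most $\sum_{k>\ell}(2\lambda)^k/k!\leq\sum_{k>\ell}(e/4)^k$. Thus we may take $b=CL^{1-\beta}$. Also $|\hat e_j|\leq\exp(32j^2/\ell)$. For small $c$ this gives
\[|\hat g|\leq C+Cm^{-1/4}n^{1/(8\beta)}.\]
If $m\geq n^{1/(2\beta)}$, the right side is bounded. Otherwise it is $O(nL^{2-2\beta})$, because $nL^{2-2\beta}\geq n^{1/2}(\log n)^{1-\beta}$. In both cases (\ref{slope}) gives $\rho_n\lesssim n+n^2L^{2-2\beta}$.

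Finally, let $f$ be analytic. Choose $R\geq1$ such that $g$ is holomorphic and bounded on the complex $2/R$-neighborhood of $I$. Then $|g^{(j)}|/j!\leq CR^j$ on $I$, and these constants can be chosen uniformly over $\mathcal Q_{\rm an}$. We may assume that $m$ exceeds a large constant. Let $\tilde t$ be the average of $\lfloor m/3\rfloor$ of the weights $Y_2,\dots,Y_m$, projected onto $I$. From the rest of these weights form $J=\lfloor cm\rfloor$ disjoint blocks of size $\lceil16R^2\rceil$, with averages $\bar Y_1,\dots,\bar Y_J$. Set
\[\hat g=\sum_{j=0}^J\frac{g^{(j)}(\tilde t)}{j!}\prod_{l=1}^j(\bar Y_l-\tilde t).\]
Condition on $\tilde t$. If $|\tilde t-t|\leq1/(4R)$, the $j$th term has $L^2$ norm at most $C2^{-j}$, and the bias is at most $C4^{-J}$. By Hoeffding's inequality, the opposite event has probability at most $2e^{-c_1m}$, where $c_1$ depends only on $R$. On that event $|\hat g|\leq C(2R)^J$. Choose $c$ so small that $(2R)^{2J}\leq e^{c_1m/2}$. Then $M\leq C$ and $b\leq Ce^{-c_2m}$ for some $c_2>0$, and (\ref{slope}) gives the result. \qed

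\medskip
\noindent\textit{Proof of Theorem \ref{thm4}:}
Along the arc, $dv/du=-u^d/v^d<0$ and $d^2v/du^2<0$. So the mean $v-u$ is an analytic parameter and (A) holds. Write $u_t,v_t$ for the coordinates at mean $t$. The function
\[Z(s,t)=3^{-(d+1)}-u_t^du_s-v_t^dv_s=v_t^d\Big\{v_t+\frac{dv}{du}(u_t)(u_s-u_t)-v_s\Big\}\]
belongs to $\mathcal Z_d$ and is at least $c(s-t)^2$. Theorem \ref{thm1}(a) settles $m\geq d$.

For $m<d$ we use a degree count familiar from the study of invariant algebraic curves \cite{CL91}. Suppose $P_0+P_1u_s+P_2v_s\in\mathcal Z_m$, where the $P_i$ are polynomials of degree at most $m$ in $(u_t,v_t)$. The two constraints make $(P_0,P_1,P_2)$ proportional to $(3^{-(d+1)},-u^d,-v^d)$ at each point of the arc. In particular, $P_1=-3^{d+1}u^dP_0$ there. The complex Fermat curve is smooth and irreducible, so this identity holds on all of it. Hence $P_1$ vanishes to order at least $d$ at each of the $d+1$ points with $u=0$. Since $d(d+1)>m(d+1)$, B\'ezout's theorem forces $P_1=0$ on the curve. Then $P_0=P_2=0$ on the arc, so $\mathcal Z_m=\{0\}$ and Theorem \ref{thm1}(c) applies. \qed

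\medskip
\noindent\textit{Proof of Theorem \ref{thm5}:}
(a) Let $u=\mathbb P(W\leq\tau_1)$, $v=\mathbb P(W\leq\tau_2)$ and $\gamma=e^{\tau_2-\tau_1}$. Then $v-u=(\gamma-1)u(1-v)$, so $uv$ is a linear combination of $u$ and $v$. Consequently $(u_s-u_t)(v_s-v_t)$ belongs to $\mathcal Z_1$. It is at least $c(s-t)^2$, since $u$ and $v$ have negative derivatives. Apply Theorem \ref{thm1}(a).

(b) Let $u=\mathbb P(W>\tau_1)$ and $\gamma=\tau_2/\tau_1>1$, so that $v=\mathbb P(W>\tau_2)=u^\gamma$. The function
\[u_tv_s-\gamma v_tu_s+(\gamma-1)u_tv_t=u_t\{u_s^\gamma-u_t^\gamma-\gamma u_t^{\gamma-1}(u_s-u_t)\}\]
belongs to $\mathcal Z_2$ and is at least $c(s-t)^2$. This proves the first claim. If $p=2$, an element of $\mathcal Z_1$ has the form $P_0+P_1u_s+P_2v_s$, where each $P_i$ lies in the span of $1,u_t,u_t^\gamma$ and
\[P_0=(\gamma-1)u_t^\gamma P_2,\qquad P_1=-\gamma u_t^{\gamma-1}P_2 .\]
Distinct powers are linearly independent. So the first identity makes $P_2$ constant, and the second makes it zero unless $\gamma=2$. Apply Theorem \ref{thm1}(c).

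(c) Let $\Phi$ and $\varphi$ be the standard normal distribution function and density, and put $F_j(\theta)=\Phi(\tau_j-\theta)$. We use the following theorem of Ostrowski \cite{O46,K68}. Let $\mathbb F\supset\mathbb C$ be a field of meromorphic functions that is closed under differentiation. If meromorphic functions $F_1,\dots,F_p$ have derivatives in $\mathbb F$ and are algebraically dependent over $\mathbb F$, then $\sum_jc_jF_j\in\mathbb F$ for some constants $c_j$, not all zero.

Take $\mathbb F=\mathbb C(\theta,\varphi(\theta),e^{\tau_1\theta},\dots,e^{\tau_p\theta})$, which contains every $F_j'$. Consider a nonzero element of $\mathbb F$, and keep the dominant terms of its numerator and denominator as $\theta\to+\infty$. This writes it as
\[R(\theta)\varphi(\theta)^le^{\lambda\theta}\{1+O(e^{-c\theta})\},\]
with $R$ a nonzero rational function, $l\in\mathbb Z$ and $\lambda\in\mathbb R$. On the other hand, let $k$ be the largest index with $c_k\neq0$, and let $\mathcal M(x)=\Phi(-x)/\varphi(x)\sim1/x$ be Mills' ratio. Then
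\[\sum_jc_jF_j(\theta)=c_k\varphi(\theta)e^{\tau_k\theta-\tau_k^2/2}\mathcal M(\theta-\tau_k)\{1+O(e^{-c\theta})\}.\]
If this function were in $\mathbb F$, then $\mathcal M$ would differ from a rational function by an exponentially small term. The asymptotic series $\sum_{i\geq0}(-1)^i(2i-1)!!\,x^{-2i-1}$ of $\mathcal M$ would then converge for large $x$, which it does not. Thus the $F_j$ are algebraically independent over $\mathbb F$.

Let $\theta_s,\theta_t$ be the parameters with means $s,t$. Every $Z\in\mathcal Z_m$ can be written as
\[Z=P_0(F(\theta_t))+\sum_{j=1}^pP_j(F(\theta_t))F_j(\theta_s),\qquad\text{with}\quad\sum_{j=1}^pF_j'P_j(F)=0,\]
where $F=(F_1,\dots,F_p)$ and the $P_j$ are polynomials. The last identity extends to all complex $\theta$. By algebraic independence, the coefficient of each monomial in $F$ vanishes. The $F_j'$ are linearly independent over $\mathbb C$, so $P_1=\dots=P_p=0$. Then $Z(t,t)=0$ gives $Z=0$, and Theorem \ref{thm1}(c) proves the first claim.

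For the second claim, replace each recorded weight $x$ by $\min(x,2)/2$. The new mean $t^*=1-(F_1+F_2)/2$ has a positive derivative in $\theta$, so it is a bi-Lipschitz function of the old mean. The new second moment $f^*=1-(F_1+3F_2)/4$ satisfies
\[\frac{df^*}{dt^*}=\frac{1+3\zeta}{2(1+\zeta)},\qquad\zeta=\frac{F_2'}{F_1'}=e^{(\tau_2-\tau_1)\theta-(\tau_2^2-\tau_1^2)/2}.\]
So $f^*$ is analytic in $t^*$ and has a positive second derivative. The last part of the proof of Theorem \ref{thm3} gives $\rho_n\lesssim n+n^2e^{-cm}$, and Lemma \ref{dual} gives $\rho_n\gtrsim n$. \qed

\end{document}
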